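\documentclass[12pt, a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsthm, amsmath, amssymb}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}

\title{The Number of Comparisons Needed to Test Efficiency in the Roommates Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the roommates problem with $n\ge 3$ agents and strict preferences, we prove that deciding deterministically whether a given matching is efficient takes exactly $n(n-1)$ pairwise comparisons in the worst case. This holds for every matching except those with exactly one unmatched agent, for which the number is $n(n-1)-2$. The optimal cost becomes $\frac34n^2+O(n\log n)$ in expectation with zero-error randomization, and $\frac12n^2+O(n\log n)$ when individual agents may be asked arbitrary yes/no questions.
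\end{abstract}

\section{Introduction}
In the roommates problem of Gale and Shapley (1962), the members of one group are to be paired with each other. A planner who inherits a matching will want to know whether some agents can be made better off at no cost to the others. In this paper, we determine how many questions the planner must ask the agents in order to find out.

Abraham and Manlove (2004) test efficiency in linear time when only mutually acceptable agents may be matched. Morrill (2010) treats matchings in which everyone has a partner, and Aziz, Brandt and Harrenstein (2013) give an $O(n^3)$-time test. Kuwahara (2025) extends Morrill's method to allow both unmatched agents and unacceptable partners, with a stated running time of $O(n^2)$. That test is built on a graph obtained by having every agent compare her assignment with each of her $n-1$ alternatives.

We show that, with one exception, a deterministic algorithm cannot save even one of these $n(n-1)$ comparisons. We also determine how much stronger algorithms can save. For strict preferences, $n\ge3$, and every fixed matching, the optimal worst-case number of questions is as follows. Randomized algorithms are charged their expected cost.
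\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Questions & Algorithm & Optimal cost\\
\hline
comparisons & deterministic & $n(n-1)$, or $n(n-1)-2$ if\\
 & & exactly one agent is unmatched\\
comparisons & error at most $\varepsilon\in[0,\frac12)$ & $\frac34(1-2\varepsilon)n^2+O(n\log n)$\\
any yes/no, to one agent & deterministic or zero-error & $\frac12n^2+O(n\log n)$\\
\hline
\end{tabular}
\end{center}
The first line (Theorem \ref{thm:main}) is our main result. It rests on a counting formula. If the matching has $k$ pairs and $s$ unmatched agents, then the graphs for which it is efficient, counted with sign according to the parity of their number of non-matching edges, sum to
\[
(s-1)(n-1)^{k-1}.
\]
The factor $s-1$ explains the exception. The other two lines are Theorems \ref{thm:random} and \ref{thm:general}. We also show that quadratic time is optimal when preferences are stored in tables, and that Kuwahara's algorithm takes cubic time on some inputs if its decompositions are recomputed in each round.

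Quadratic lower bounds are known for questions about \emph{stability}; see Ng and Hirschberg (1990), Segal (2007), Gonczarowski et al.\ (2019), Bampis et al.\ (2024) and Rosenbaum (2026). Their methods readily give some bound of order $n^2$ for efficiency, so our contribution is the exact value and the sharp constants. The closest exact results that we know concern bipartite graphs. Beniamini (2022) shows that deciding whether a bipartite graph has a unique perfect matching requires inspecting every possible edge. The bipartite analogue of our signed count, for a perfect matching and without loops, is $\pm1$ by the theorem of Bj\"orner and Welker (1999) on acyclic digraphs. These results involve only about half of the pairs of agents, and they do not cover odd cycles, unmatched agents or unacceptable partners.

\section{Preliminaries}
Let $N=\{1,\dots,n\}$. Each agent $i$ has a strict linear order $\succ_i$ on $N$, in which $i$ itself stands for being alone. A \emph{matching} $\mu$ is a partition of $N$ into pairs and singletons. We write $\mu(i)$ for the partner of $i$, with $\mu(i)=i$ when $i$ is unmatched. The matching has \emph{type} $(k,s)$ if it has $k$ pairs and $s$ singletons, so that $n=2k+s$. It is \emph{efficient} if no matching $\mu'\ne\mu$ has $\mu'(i)\succeq_i\mu(i)$ for all $i$. It is \emph{individually rational} if $\mu(i)\succeq_i i$ for all $i$. Our theorems assume $n\ge3$, but the counting lemmas allow any $n\geq 0$.

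An algorithm knows $\mu$ and learns about the profile $\succ$ by asking questions adaptively. A \emph{comparison} asks whether $j\succ_i j'$, for any $i,j,j'$. A \emph{general question} asks for any Boolean function of a single order $\succ_i$. The cost of an algorithm is the maximum, over profiles, of its expected number of questions. Error bounds are required to hold on every profile.

We use the graph of Morrill (2010) and Kuwahara (2025). An \emph{edge} is a subset of $N$ of size two or one, and in the second case it is a \emph{loop}. The members of $\mu$ are \emph{special}. All other edges are \emph{normal}, and $E$ denotes the set of normal edges. Agent $i$ \emph{approves} $j$ if $j\succ_i\mu(i)$. Let $F(\succ)\subseteq E$ consist of the pairs $ij$ who approve each other, together with the loops at agents who approve themselves. Call a set $F\subseteq E$ \emph{safe} if $\mu$ is the only partition of $N$ into members of $\mu\cup F$. Since preferences are strict,
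\[
\mu\text{ is efficient}\iff F(\succ)\text{ is safe}.
\]
Subsets of safe sets are safe.

Paths, components and neighbors always refer to the graph formed by the two-element members of $\mu\cup F$. A path or cycle is \emph{alternating} if its edges are special and normal in turn; we impose no condition on the ends of a path. An \emph{augmenting path} is an alternating path joining two distinct unmatched agents. Taking symmetric differences shows that a loopless $F$ is safe exactly when there is no alternating cycle and no augmenting path.

A graph is \emph{factor-critical} if deleting any one vertex leaves a graph with a perfect matching. Such a graph is connected and has odd order, and a single vertex is an example. We need three standard facts; see Lov\'asz and Plummer (1986).
\begin{itemize}
\item[(F1)] If a matching of a graph misses only the vertex $r$, then the graph is factor-critical if and only if every vertex is reached from $r$ by an alternating path of even length.
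\item[(F2)] A matching with no augmenting path is maximum (Berge). A connected graph in which each vertex is missed by some maximum matching is factor-critical (Gallai).
\item[(F3)] Let $V_0,\dots,V_{2t}$, with $t\ge1$, be disjoint sets inducing factor-critical graphs. If each is joined by an edge to the next in cyclic order, then their union induces a factor-critical graph.
\end{itemize}
For (F3), delete a vertex of one set and pair off the other sets along the cycle.

Finally, we describe the profiles used in our lower bounds. Given bits $x_{ij}$ for all $i,j\in N$ with $j\ne\mu(i)$, let $\succ^x$ be represented by the utilities
\[
u_i(\mu(i))=0,\qquad u_i(j)=\begin{cases} j&\text{if }x_{ij}=1,\\ -j&\text{if }x_{ij}=0.\end{cases}
\]
Then $i$ approves $j$ exactly when $x_{ij}=1$. If $j>j'$ and neither is $\mu(i)$, then $j\succ_i^x j'$ exactly when $x_{ij}=1$. Hence, on these profiles, \emph{every comparison can be answered by reading one bit of $x$}.

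\section{Lower Bound}
For a matching of type $(k,s)$, define
\[
\chi(k,s)=\sum_{F\text{ safe}}(-1)^{|F|},\qquad
\chi_0(k,s)=\sum_{F\text{ safe and loopless}}(-1)^{|F|}.
\]
For a matching of type $(k,1)$, let $\varphi_k$ be the sum of $(-1)^{|F|}$ over the safe loopless sets whose graph is factor-critical. Note that $\chi(0,0)=\varphi_0=1$. The next three lemmas give enough relations to determine all of these numbers. We begin with the loops.

\begin{lem}\label{lem:loops}
Suppose that $F$ has a loop at $a$, and that $b\notin\{a,\mu(a)\}$ is unmatched or has a loop in $F$. Then adding or removing $ab$ does not affect whether $F$ is safe. Consequently,
\[
\chi(k,s)=\chi_0(k,s)\quad(s\ge1),\qquad \chi(k,0)=(1-2k)\,\chi_0(k,0).
\]
\end{lem}
\begin{proof}
In any partition that uses $ab$, we may replace $ab$ by $\{a\}$ and $\{b\}$. The result differs from $\mu$, because the loop at $a$ is normal. This proves the first statement.

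Group the safe sets by their set of loops. If $s\ge1$ and there is a loop, toggling the edge between a fixed looped agent and a fixed unmatched agent cancels the terms of the group in pairs. Only the loopless sets remain.

Now let $s=0$. A group with loops at two agents $a,b$ is empty if $b=\mu(a)$, and otherwise it cancels by toggling $ab$. If there is only one loop, no partition can use it, since $n$ is even. Each of the $2k$ groups with one loop therefore contributes $-\chi_0(k,0)$.
\end{proof}

Next, we remove an unmatched agent. The reduction to factor-critical components is in the spirit of Linusson, Shareshian and Welker (2008), who study graphs of bounded matching number.

\begin{lem}\label{lem:singles}
For $s\ge2$,
\[
\chi_0(k,s)=\sum_{k_1+\dots+k_{s-1}=k}\binom{k}{k_1,\dots,k_{s-1}}\varphi_{k_1}\cdots\varphi_{k_{s-1}}.
\]
For $k\ge1$, we have $\chi_0(k,1)=0$ and $\chi_0(k,0)=\varphi_{k-1}$.
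\end{lem}
\begin{proof}
Let $s\ge1$ and fix an unmatched agent $c$. A loopless $F$ is determined by its restriction $F'$ to $N-c$ and the set $S$ of neighbors of $c$. Let $D$ be the set of vertices reached in $N-c$ by an alternating path of even length, possibly zero, from an unmatched agent other than $c$.

No alternating cycle contains $c$, and an augmenting path containing $c$ ends there. Hence $F$ is safe if and only if $F'$ is safe and $S\cap D=\emptyset$. For a safe $F'$, the sum of $(-1)^{|S|}$ over these sets $S$ is $1$ if $D=N-c$, and $0$ otherwise. If $s=1$ and $k\ge1$, then $D=\emptyset\neq N-c$, so $\chi_0(k,1)=0$.

Let $s\ge2$, and suppose that $F'$ is safe and $D=N-c$. By (F2), the pairs of $\mu$ form a maximum matching of the graph on $N-c$. Switching along the paths that define $D$ shows that each vertex is missed by some maximum matching. By (F2) again, every component is factor-critical, so it contains exactly one unmatched agent.

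Conversely, distribute the $k$ pairs among the $s-1$ unmatched agents of $N-c$, and place a safe loopless factor-critical graph on each resulting class. The union is safe, and $D=N-c$ by (F1). This gives the displayed formula.

Finally, turn one pair $uv$ of a matching of type $(k,0)$ into two unmatched agents. No safe set for the new matching contains $uv$. Among loopless sets not containing $uv$, alternating cycles through the old pair correspond to augmenting paths for the new matching. Thus $\chi_0(k,0)=\chi_0(k-1,2)=\varphi_{k-1}$.
\end{proof}

The last relation comes from shrinking a factor-critical subgraph. Its neighbors then behave exactly like agents who would rather be alone.

\begin{lem}\label{lem:shrink}
For $k\ge1$,
\[
\sum_{j=0}^k\binom kj\varphi_j\,\chi(k-j,0)=0.
\]
\end{lem}
\begin{proof}
Let $\mu$ have type $(k,1)$, with unmatched agent $r$. By Lemma \ref{lem:singles}, it suffices to show that the sum equals $\chi_0(k,1)$. Here a loopless $F$ is safe exactly when it has no alternating cycle.

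Call a set consisting of $r$ and some pairs of $\mu$ an \emph{$r$-blossom} if it induces a factor-critical graph. The set $\{r\}$ is one, and by (F1) the union of two $r$-blossoms is another. So each loopless $F$ has a largest $r$-blossom $B(F)$.

Fix a set $B$ consisting of $r$ and $j$ pairs. Define $F/B$ on $N\setminus B$ by keeping the edges of $F$ inside $N\setminus B$ and placing a loop at each vertex that has a neighbor in $B$. An \emph{ear} is an alternating path in $N\setminus B$ whose first and last edges are special and whose two ends have neighbors in $B$. By taking symmetric differences, $F/B$ is safe exactly when $N\setminus B$ contains neither an alternating cycle nor an ear. We claim that the following are equivalent:
\begin{enumerate}
\item[(i)] $F$ is safe and $B(F)=B$;
\item[(ii)] $B$ is an $r$-blossom, the restriction of $F$ to $B$ is safe, and $F/B$ is safe.
\end{enumerate}

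Assume (i). We only need to exclude ears. An ear has a positive even number of vertices, so by (F3) it would extend $B$ to a larger $r$-blossom.

Assume (ii). Every edge leaving $B$ is normal. If an alternating cycle met both $B$ and its complement, a maximal segment of it outside $B$ would be an ear. Alternating cycles inside $B$ or inside its complement are also excluded, so $F$ is safe. Suppose that $B(F)\ne B$. Since $B(F)$ is connected and contains $B$, some $v\in B(F)\setminus B$ has a neighbor in $B$. By (F1), there is an alternating path from $r$ to $v$ whose last edge is special. The part of this path after its last vertex in $B$ is an ear, a contradiction. This proves the claim.

We now sum $(-1)^{|F|}$ over the sets satisfying (ii). The edges inside $B$ contribute $\varphi_j$. A loop of $F/B$ at $v$ stands for an arbitrary nonempty set of edges from $v$ to $B$. These sets have total weight $\sum_{\emptyset\ne S\subseteq B}(-1)^{|S|}=-1$, which is the weight of a loop. The edges not inside $B$ therefore contribute $\chi(k-j,0)$. Summing over $B$ completes the proof.
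\end{proof}

\begin{prop}\label{prop:count}
If $n=2k+s\ge2$, then
\[
\chi(k,s)=(s-1)(n-1)^{k-1}.
\]
Moreover, $\chi_0(k,0)=(2k-1)^{k-2}$ for $k\ge1$.
\end{prop}
\begin{proof}
Let $A_0(z)=1$ and $A_k(z)=z(z+2k)^{k-1}$ for $k\ge1$. Abel's identity (see Roman, 1984) states that
\[
A_k(y+z)=\sum_{j=0}^k\binom kjA_j(y)A_{k-j}(z).
\]
We show by induction that $\varphi_k=A_k(1)$ and $\chi(k,0)=A_k(-1)$. Both hold for $k=0$. For $k\ge1$, Lemmas \ref{lem:loops} and \ref{lem:singles} give
\[
\chi_0(k,0)=\varphi_{k-1}=(2k-1)^{k-2},\qquad \chi(k,0)=-(2k-1)^{k-1}=A_k(-1).
\]
Abel's identity gives $\sum_j\binom kjA_j(1)A_{k-j}(-1)=A_k(0)=0$. Its terms with $j<k$ agree with those of Lemma \ref{lem:shrink}. So do the terms with $j=k$, which says that $\varphi_k=A_k(1)$.

For $s\ge1$, Lemmas \ref{lem:loops} and \ref{lem:singles} and repeated use of Abel's identity now give $\chi(k,s)=A_k(s-1)$. Thus this equality holds for every $s\ge0$, and it is the stated formula.
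\end{proof}

The count vanishes when $s=1$. In that case, forbidding a single edge makes it nonzero.

\begin{lem}\label{lem:one}
Let $\mu$ have type $(k,1)$ with $k\ge1$. Let $c$ be the unmatched agent and $a$ any other agent. Then
\[
\sum_{F\text{ safe},\ ac\notin F}(-1)^{|F|}=-(2k-1)^{k-2}.
\]
\end{lem}
\begin{proof}
Put $b=\mu(a)$ and group the sets by their loops. Safety of a loopless set does not depend on the edges at $c$, so that group cancels by toggling $bc$. A group with a loop at some $v\ne a$ cancels by toggling $vc$, by Lemma \ref{lem:loops}.

There remain the sets whose only loop is at $a$. Such a set is unsafe if it contains $bc$, so assume that it does not. Form $F^*$ on $N-c$ by deleting the loop and replacing each edge $cv$ by $av$, merging duplicates. We claim that $F$ is safe if and only if $F^*$ is safe.

Since $n$ is odd, a partition $\mu'\ne\mu$ into members of $\mu\cup F$ uses exactly one of $\{a\}$ and $\{c\}$. If it uses $\{c\}$, delete that singleton. Otherwise it contains some $cv$, and we replace $\{a\}$ and $cv$ by $av$. Either way, we see that $F^*$ is unsafe. Conversely, take a partition showing that $F^*$ is unsafe. If it lies in $\mu\cup F$, add $\{c\}$. Otherwise it contains an edge $av$ with $cv\in F$, which we replace by $\{a\}$ and $cv$. This proves the claim.

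An edge $av$ of $F^*$ arises from $av$ alone, from $cv$ alone, or from both, with total weight $-1-1+1=-1$. Taking the loop into account, the sum is $-\chi_0(k,0)$, and Proposition \ref{prop:count} applies.
\end{proof}

We convert these counts into lower bounds by the parity argument of Best, van Emde Boas and Lenstra (1974) and Rivest and Vuillemin (1976). For $R\subseteq E$, put $w(R)=\sum_{e\in R}|e|$.

\begin{lem}\label{lem:parity}
Suppose that the sum of $(-1)^{|F|}$ over the safe sets $F\subseteq R$ is nonzero. Then any deterministic algorithm that decides efficiency on all profiles with $F(\succ)\subseteq R$, using only comparisons, makes at least $w(R)$ comparisons on one of them.
\end{lem}
\begin{proof}
Consider the profiles $\succ^x$ in which the $w(R)$ bits $x_{ij}$ with $\{i,j\}\in R$ are free and all other bits are zero. Let $\Sigma$ be the sum of $(-1)^{\sum x_{ij}}$ over those $x$ for which $\mu$ is efficient.

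A loop has weight $-1$ when present and $1$ when absent. A two-element edge has weight $1$ when present, and total weight $1-1-1=-1$ over the three ways of being absent. Hence $\Sigma$ equals the sum in the statement up to sign, and $\Sigma\ne0$.

The algorithm gives a decision tree that reads at most one free bit per comparison. If it always made fewer than $w(R)$ comparisons, every leaf would have an unread free bit. The inputs reaching each leaf would then cancel in pairs, giving $\Sigma=0$.
\end{proof}

Proposition \ref{prop:count} and Lemmas \ref{lem:one} and \ref{lem:parity} now yield the main theorem.

\begin{thm}\label{thm:main}
Let $n\ge3$ and let $\mu$ have type $(k,s)$. The least worst-case number of comparisons with which a deterministic algorithm can decide whether $\mu$ is efficient is
\[
n(n-1)\quad\text{if }s\ne1,\qquad\qquad n(n-1)-2\quad\text{if }s=1.
\]
If $\mu$ is known to be individually rational, the numbers are $n(n-1)-2k$ and $(n-1)(n-3)$, respectively.
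\end{thm}
\begin{proof}
We have $w(E)=2\left(\binom n2-k\right)+2k=n(n-1)$, and this many comparisons determine $F(\succ)$. For the lower bounds, apply Lemma \ref{lem:parity} with $R=E$ if $s\ne1$, and with $R=E\setminus\{ac\}$ as in Lemma \ref{lem:one} if $s=1$.

To save two comparisons when $c$ is the only unmatched agent, first find all the loops. If there is a loop at some $a$, the edge $ac$ is irrelevant by Lemma \ref{lem:loops}. If there is none, every edge at $c$ is irrelevant. In both cases we can omit the two comparisons belonging to one edge.

Individual rationality means that $F(\succ)$ is loopless. Let $R$ consist of all two-element normal edges, omitting those at $c$ when $s=1$. Safety depends only on the edges in $R$, so $w(R)$ comparisons suffice. The signed count over $R$ is $\chi_0(k,s)$ if $s\ne1$ and $\chi_0(k,0)$ if $s=1$. It is nonzero by Lemma \ref{lem:loops} and Proposition \ref{prop:count}, so $w(R)$ comparisons are necessary. These values of $w(R)$ are the stated numbers.
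\end{proof}

\section{Algorithm}
To obtain sharp bounds in the stronger models, we need a test that discovers only $O(n)$ edges and always examines a pair from the end that it met first.

We start from the \emph{modified graph} $G'$ of Kuwahara (2025). Write $F=F(\succ)$. If two partners both have loops in $F$, then $\mu$ is inefficient, so assume otherwise. Attach a new \emph{virtual} vertex to each unmatched agent by a special edge. Let $L$ consist of the virtual vertices and the agents with loops in $F$. Join every two members of $L$ by a normal edge, and discard all loops. The special edges form a perfect matching $M$ of the resulting simple graph $G'$, which has at most $2n$ vertices. The following is a restatement of Lemmas 3.1 and 3.2 of Kuwahara (2025).

\begin{lem}\label{lem:modified}
Under this assumption, $\mu$ is efficient if and only if $M$ is the only perfect matching of $G'$.
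\end{lem}
\begin{proof}
Let $\mu'\ne\mu$ be a partition into members of $\mu\cup F$. Keep its pairs, and match each agent who is alone in both $\mu$ and $\mu'$ to her virtual vertex. An even number of vertices remain, all in $L$, and we pair them arbitrarily. The resulting perfect matching contains a normal edge.

Conversely, given a perfect matching $M'$, keep its edges that lie in $\mu\cup F$ and leave the other agents alone. Each of those agents is unmatched in $\mu$ or has a loop in $F$, so we obtain a partition into members of $\mu\cup F$. If this partition is $\mu$, then $M'$ contains every pair of $\mu$. It also joins each unmatched agent to her virtual vertex, because such an agent is not in $L$. Thus $M'=M$.
\end{proof}

Our test is a depth-first search with postponed blossom steps. This technique is due to Gabow and Tarjan (1991), and Gabow, Kaplan and Tarjan (2001) and Babenko (2006) use such searches to test uniqueness of a given perfect matching in linear time. We give a version with the access pattern that we need, and prove it correct.

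Write $y'$ for the partner of $y$ in $M$. The search examines normal edges only through \emph{requests}. A request $(x,X)$ returns a vertex of $X$ joined to $x$ by a normal edge, or reports that there is none. The search builds rooted trees whose nodes are single \emph{odd} vertices and vertex sets called \emph{blossoms}. The vertices in blossoms are \emph{even}. At the start, no vertex is visited or closed.

\medskip
\noindent\textbf{Algorithm 1.} While there is an unvisited vertex $y$, call $\textsc{Visit}(y)$. If all calls return, answer ``efficient.'' The procedure $\textsc{Visit}(y)$ is as follows.
\begin{enumerate}
\item Mark $y$ and then $y'$ as visited. Create a tree $T$ whose root is the odd vertex $y$, with the blossom $B=\{y'\}$ as its only child.
\item While $B$ contains a vertex $x$ that is not closed, make the request $(x,X)$. Here $X$ consists of the unvisited vertices, together with the even vertices of $T$ outside $B$ that were visited after $x$.
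\begin{enumerate}
\item If the answer is an unvisited vertex $z$, call $\textsc{Visit}(z)$ and attach the returned tree to $T$, making $z$ a child of $B$.
\item If the answer is an even vertex $v$, contract into $B$ the tree path from $B$ to the blossom of $v$. All vertices on this path are now even.
\item If there is no such vertex, mark $x$ as closed.
\end{enumerate}
\item Make the request $(y,X)$, where $X$ is the set of even vertices of $T$. If it returns a vertex, halt with the answer ``inefficient.'' Otherwise return $T$.
\end{enumerate}

\begin{prop}\label{prop:alg}
Algorithm 1 is correct and makes at most $5n$ requests. In each request $(x,X)$, the vertex $x$ has been visited, and all vertices of $X$ were unvisited when $x$ was marked as visited.
\end{prop}
\begin{proof}
The last statement follows from the choice of $X$. There are at most $n$ calls, and each creates one odd vertex. So Steps 2(a) and 3 occur at most $n$ times each. The same holds for Step 2(b), which makes at least one odd vertex permanently even. Step 2(c) occurs at most $2n$ times. This proves the bound on requests.

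Every tree has the following properties throughout.
\begin{itemize}
\item The children of a blossom are odd vertices, each joined to it by a normal edge.
\item An odd vertex $z$ has exactly one child. This child is a blossom containing $z'$, and together with $z$ it is a union of special edges.
\item Every blossom induces a factor-critical graph.
\end{itemize}
The first two are immediate from the steps. The third is preserved in Step 2(b) by (F3), since the contracted path has an odd number of nodes and $xv$ joins its ends. Also, whenever a call is executing one of its own steps, its tree contains exactly the vertices visited since the call began.

Suppose that Step 3 returns a vertex $v$. Let $B=B_0,z_1,B_1,\dots,z_t,B_t$ be the tree path to the blossom of $v$. Select $yv$, a normal edge from each $z_i$ to $B_{i-1}$, and the special edge at every other odd vertex of $T$. These edges cover all odd vertices of $T$ and exactly one vertex of each of its blossoms. Complete them inside the blossoms by factor-criticality, and outside $T$ by $M$. This is a perfect matching containing the normal edge $yv$, so the answer ``inefficient'' is correct.

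For the other answer, we use the following invariant.
\begin{quote}
$(*)$ Let $x$ be closed, and let $xz$ be a normal edge such that $z$ was not visited before $x$. Then $z$ lies in the blossom of $x$ or is an odd descendant of that blossom.
\end{quote}
When $x$ is closed, the failed request shows that $z$ is visited and is not an even vertex of $T$ outside $B$. Since $z$ was visited after $x$, it belongs to $T$ and is not the root. So $(*)$ holds at that moment. Attaching a tree preserves $(*)$. In a contraction, an odd descendant that is not absorbed remains a descendant. If it is absorbed, then every blossom above it lies on the contracted path, including the blossom of $x$. Thus $(*)$ always holds.

Consider a call $\textsc{Visit}(y)$ at the moment it returns. All even vertices of $T$ are closed: those in $B$ because Step 2 has ended, and the others because they lie in blossoms returned by nested calls. Let $H$ be the subgraph induced by $T$ and the unvisited vertices, and let $A$ be the set of odd vertices of $T$.

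By $(*)$, no normal edge joins an even vertex of $T$ to an unvisited vertex. Applying $(*)$ at the end visited first shows that no normal edge joins two blossoms of $T$. A special edge leaving a blossom ends in $A$. Hence the $|A|$ blossoms of $T$ are components of $H-A$ of odd order. Every perfect matching of $H$ must therefore match each vertex of $A$ into one of these blossoms. Since the request in Step 3 failed, it must match $y$ to $y'$.

The vertices of $H$ are exactly those that were unvisited when the call began. So any perfect matching of $G'$ that contains the special edges visited before $y$ also contains $yy'$. If all calls return, induction on the order in which they began shows that $M$ is the only perfect matching. Lemma \ref{lem:modified} completes the proof.
\end{proof}

\section{Randomization and General Questions}
The lower bounds in this section use a sparse safe set to which no further pair can be added. For perfect matchings, such graphs with $O(n\log n)$ edges are known from Wang, Shang and Yuan (2015). We include a construction that also covers unmatched agents.

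\begin{lem}\label{lem:sparse}
For every $\mu$, there is a safe loopless set $F_0$ with $|F_0|\le n\log_2n$ such that adding any other two-element normal edge makes it unsafe.
\end{lem}
\begin{proof}
Given a nonempty set $P$ of pairs of $\mu$, choose $uv\in P$ and split the other pairs into sets $P_u$ and $P_v$ whose sizes differ by at most one. Join $u$ to every agent in $P_u$ and $v$ to every agent in $P_v$, and repeat inside $P_u$ and $P_v$. Apply this to the set of all pairs. If $s\ge1$, also join one unmatched agent $c$ to every matched agent. Let $F_0$ be the set of added edges. It is empty if $k=0$. Otherwise, since the sets at least halve at each step, $|F_0|\le2k(\log_2k+1)\le n\log_2n$.

In the graph built on $P$, the edge $uv$ is a bridge with an odd number of vertices on each side, so every perfect matching contains it. By induction, this graph has only one perfect matching, and hence no alternating cycle. All unmatched agents other than $c$ are isolated, so there is no augmenting path. Thus $F_0$ is safe.

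Now add a new normal edge $xy$. If both ends are unmatched, it is an augmenting path. If only $x$ is unmatched, then $x\ne c$, and $x,y,\mu(y),c$ is an augmenting path. If both are matched, take the last set $P$ of the recursion that contains both, with chosen pair $uv$. Up to symmetry, $y$ is an agent in $P_v$, and $x$ is either $u$ or an agent in $P_u$. Accordingly, $(u,y,\mu(y),v)$ or $(x,y,\mu(y),v,u,\mu(x))$ is an alternating cycle.
\end{proof}

Let $C$ be the set of two-element normal edges outside $F_0$, and put
\[
m=|C|\ \ge\ \binom n2-\frac n2-n\log_2n .
\]
Each orientation $\sigma$ of $C$ defines a profile $\succ^\sigma$ of the form $\succ^x$. We set $x_{ij}=1$ if $ij\in F_0$ or if $\sigma$ directs $ij$ from $i$ to $j$, and $x_{ij}=0$ otherwise. Then $F(\succ^\sigma)=F_0$, so $\mu$ is efficient. Each $e\in C$ has one bit equal to one and one equal to zero, and changing the zero makes $\mu$ inefficient.

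\begin{thm}\label{thm:random}
For every $\mu$ and every $\varepsilon\in[0,\frac12)$, the optimal cost of deciding efficiency by comparisons with error at most $\varepsilon$ is
\[
\tfrac34(1-2\varepsilon)n^2+O(n\log n),
\]
where the implied constant is absolute.
\end{thm}
\begin{proof}
We first prove the lower bound. Run the algorithm on $\succ^\sigma$ for a uniformly random $\sigma$, and regard it as reading bits of $x$. Fix $e\in C$. Changing the zero bit of $e$ changes the probability of the answer ``efficient'' by at least $1-2\varepsilon$. For fixed coins, it affects the run only if that bit is read. So the zero bit is read with probability at least $1-2\varepsilon$.

Until a bit of $e$ is read, the run does not depend on the orientation of $e$. Given that some bit of $e$ is read, the first such bit therefore equals one with probability $\frac12$. Hence the bit equal to one is read with probability at least $\frac12(1-2\varepsilon)$. Summing over $e$ gives an expected cost of at least $\frac32(1-2\varepsilon)m$.

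For the upper bound, find the loops with at most $n$ comparisons. This determines $L$, or shows at once that $\mu$ is inefficient. Now run Algorithm 1. Answer a request $(x,X)$ with an edge inside $L$ if possible. Otherwise, test in a fixed order the pairs $xz\in E$ with $z\in X$, stopping at the first that belongs to $F(\succ)$. Store the results, so that no pair is tested twice.

To test a pair, ask a randomly chosen member whether she approves the other, and ask the second member only if she does. A pair outside $F(\succ)$ costs at most $\frac32$ comparisons in expectation. A pair in $F(\succ)$ costs two, and at most $5n$ such pairs are tested. The sequence of tested pairs does not depend on the coins. This gives a zero-error algorithm of cost at most $\frac32\binom n2+\frac72n$. Finally, run this algorithm with probability $1-2\varepsilon$, and otherwise answer by a fair coin.
\end{proof}

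For general questions, the lower bounds follow the fooling-set method used by Segal (2007) and the reduction from disjointness used by Gonczarowski et al.\ (2019). Lemma \ref{lem:sparse} and Proposition \ref{prop:alg} make the leading constants meet.

\begin{thm}\label{thm:general}
For every $\mu$, the optimal cost of deciding efficiency by general questions is $\frac12n^2+O(n\log n)$, both for deterministic and for zero-error randomized algorithms. For any fixed error bound $\varepsilon<\frac12$, it is $\Theta(n^2)$.
\end{thm}
\begin{proof}
For the upper bound, find the loops and run Algorithm 1. When an agent $x$ is marked as visited, ask every unvisited agent whether she approves $x$. This takes at most $\binom n2$ questions in total. A request can be answered without further questions if $x$ is virtual or if an edge inside $L$ answers it. For any other request $(x,X)$, Proposition \ref{prop:alg} shows that we already know which agents of $X$ approve $x$. Ask $x$ to name one of them whom she approves, or to say that there is none. This takes $\lceil\log_2(n+1)\rceil$ questions. The total cost is at most
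\[
\binom n2+n+5n\lceil\log_2(n+1)\rceil .
\]

For the lower bound, suppose that a correct deterministic algorithm receives the same sequence of answers on $\succ^\sigma$ and $\succ^\tau$, where $\sigma\ne\tau$. Choose an edge directed from $i$ to $j$ in $\sigma$ and from $j$ to $i$ in $\tau$. Give $j$ her order from $\succ^\tau$, and all other agents their orders from $\succ^\sigma$. Each question concerns one agent, so the answers are again the same and the algorithm reports efficiency. But the normal edges of this profile include $F_0\cup\{ij\}$, a contradiction.

The $2^m$ orientations thus reach distinct leaves of a binary tree. By Kraft's inequality, these leaves have average depth at least $m$. Averaging over the coins gives the same bound for zero-error algorithms.

For bounded error, split $N$ into two sides so that at least $m/2$ edges of $C$ cross. Two players each control one side, and each holds a subset of these crossing edges. Let the ends of every edge of $F_0$ approve each other. For each edge in a player's subset, let the end on that player's side approve the other end. There are no other approvals. Then $\mu$ is efficient exactly when the two subsets are disjoint, and each question can be simulated with one bit of communication. Deciding disjointness of subsets of a $q$-element set with any fixed error below $\frac12$ takes $\Omega(q)$ bits (Kalyanasundaram and Schnitger, 1992). By Markov's inequality, this also holds for expected cost, and the bound $\Omega(n^2)$ follows.
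\end{proof}

\section{Running Time}
Suppose that the profile is stored in two $n\times n$ tables, as in Ng and Hirschberg (1990). One lists each agent's alternatives in order, and the other gives their ranks. An entry holds about $\log_2n$ bits, so a quadratic time bound needs a separate argument.

\begin{thm}\label{thm:time}
For every $\mu$, an algorithm that decides efficiency with error at most $\varepsilon<\frac12$ reads at least $(1-2\varepsilon)\left(\frac12n^2-O(n\log n)\right)$ table entries in expectation on some profile. For fixed $\varepsilon$, the optimal running time on a random-access machine is $\Theta(n^2)$.
\end{thm}
\begin{proof}
Using Euler tours, choose an orientation $\sigma$ of $C$ in which the in-degree and out-degree of each agent differ by at most one. For each agent $i$, form $\lfloor\deg_C(i)/2\rfloor$ disjoint couples, each consisting of an in-neighbor $j$ and an out-neighbor $j'$. There are at least $m-n/2$ couples in total.

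Exchanging $j$ and $j'$ in the order $\succ_i^\sigma$ changes the set of normal edges from $F_0$ to $F_0\cup\{ij\}$, so it makes $\mu$ inefficient. It alters two entries of each table, and different couples alter disjoint sets of entries. On $\succ^\sigma$, the algorithm must read an entry from each such set with probability at least $1-2\varepsilon$. This proves the lower bound.

For the upper bound, $G'$ can be built in $O(n^2)$ time. Each of the at most $5n$ requests of Algorithm 1, together with the resulting update of the tree, takes $O(n)$ time.
\end{proof}

Thus the order $n^2$ stated by Kuwahara (2025) is the right one for the problem. However, a direct implementation of the algorithm in that paper does not attain it. That algorithm works in rounds. Each round decomposes the graph into blocks and removes each vertex from every block that does not contain its special edge.

\begin{prop}
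For every even $n\geq 6$, there is an instance on which that algorithm performs $\Omega(n)$ rounds, and the nontrivial blocks in these rounds have $\Omega(n^3)$ edges in total. It therefore takes $\Omega(n^3)$ time if each decomposition is recomputed by the standard search through all remaining edges.
\end{prop}
\begin{proof}
Let $n=2k$, let $\mu$ pair $a_i$ with $b_i$ for $1\le i\le k$, and choose a profile with $F(\succ)=\{a_ib_j:i<j\}$. There are no loops or unmatched agents, so the graph is its own modified graph. Let $H_{p,q}$ be its subgraph on the pairs with indices from $p$ to $q$.

Suppose that $q-p\ge2$. In $H_{p,q}$, the vertices $b_p$ and $a_q$ have degree one, so $a_pb_p$ and $a_qb_q$ are blocks. All vertices other than $b_p$ and $a_q$ form one further block, since they are spanned by the edge $a_pb_q$ and the internally disjoint paths $a_p,b_i,a_i,b_q$ for $p<i<q$. The round removes exactly $a_p$ and $b_q$ from this block, leaving $H_{p+1,q-1}$ and isolated special edges.

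Starting from $H_{1,k}$, the algorithm therefore passes through $\Omega(k)$ graphs with at least $k/2$ pairs. The large block of each has $\Omega(k^2)$ edges.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Abraham, D. J., and Manlove, D. F. (2004). Pareto optimality in the roommates problem. Technical report, Department of Computing Science, University of Glasgow.
\item Aziz, H., Brandt, F., and Harrenstein, P. (2013). Pareto optimality in coalition formation. \emph{Games and Economic Behavior}, 82.
\item Babenko, M. A. (2006). Acyclic bidirected and skew-symmetric graphs: Algorithms and structure. arXiv:math/0607547.
\item Bampis, E., Dogeas, K., Erlebach, T., Megow, N., Schl\"oter, J., and Trehan, A. (2024). Competitive query minimization for stable matching with one-sided uncertainty. arXiv:2407.10170.
\item Beniamini, G. (2022). Algebraic representations of unique bipartite perfect matching. arXiv:2203.01071.
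\item Best, M. R., van Emde Boas, P., and Lenstra, H. W. (1974). A sharpened version of the Aanderaa--Rosenberg conjecture. Report ZW 30/74, Mathematisch Centrum, Amsterdam.
\item Bj\"orner, A., and Welker, V. (1999). Complexes of directed graphs. \emph{SIAM Journal on Discrete Mathematics}, 12.
\item Gabow, H. N., Kaplan, H., and Tarjan, R. E. (2001). Unique maximum matching algorithms. \emph{Journal of Algorithms}, 40.
\item Gabow, H. N., and Tarjan, R. E. (1991). Faster scaling algorithms for general graph matching problems. \emph{Journal of the ACM}, 38.
\item Gale, D., and Shapley, L. S. (1962). College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69.
\item Gonczarowski, Y. A., Nisan, N., Ostrovsky, R., and Rosenbaum, W. (2019). A stable marriage requires communication. \emph{Games and Economic Behavior}, 118.
\item Kalyanasundaram, B., and Schnitger, G. (1992). The probabilistic communication complexity of set intersection. \emph{SIAM Journal on Discrete Mathematics}, 5.
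\item Kuwahara, K. (2025). Efficiency in the roommates problem. arXiv preprint, first posted February 2025.
\item Linusson, S., Shareshian, J., and Welker, V. (2008). Complexes of graphs with bounded matching size. \emph{Journal of Algebraic Combinatorics}, 27.
\item Lov\'asz, L., and Plummer, M. D. (1986). \emph{Matching Theory}. North-Holland.
\item Morrill, T. (2010). The roommates problem revisited. \emph{Journal of Economic Theory}, 145.
\item Ng, C., and Hirschberg, D. S. (1990). Lower bounds for the stable marriage problem and its variants. \emph{SIAM Journal on Computing}, 19.
\item Rivest, R. L., and Vuillemin, J. (1976). On recognizing graph properties from adjacency matrices. \emph{Theoretical Computer Science}, 3.
\item Roman, S. (1984). \emph{The Umbral Calculus}. Academic Press.
\item Rosenbaum, W. (2026). A quadratic lower bound for stable roommates solvability. \emph{ESA 2026}. arXiv:2502.06464.
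\item Segal, I. (2007). The communication requirements of social choice rules and supporting budget sets. \emph{Journal of Economic Theory}, 136.
\item Wang, X., Shang, W., and Yuan, J. (2015). On graphs with a unique perfect matching. \emph{Graphs and Combinatorics}, 31. doi:10.1007/s00373-014-1463-8.
\end{list}

\end{document}
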